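# Exact algorithms for the m-dimensional 0–1 knapsack problem with m unrestricted: Smoothed and probabilistic analyses

Claude

*Autonomous unpublished manuscript*

We show that the $m$-constraint 0–1 knapsack problem with unit capacities can be solved exactly in expected polynomial time, with an exponent that does not depend on $m$. The weights are assumed to be independent of each other and of the profits, with densities bounded by a constant.

For the uniform random model of Frieze and Clarke we give an exact algorithm whose expected time is linear in the size of the input for $m$ up to a small constant multiple of $(\log n/\log\log n)^{1/2}$, and is $n^{1+o(1)}$ for $m=o(\log n/\log\log n)$. Time is counted in operations on real numbers.

## 1. Introduction

We study the problem

$$\text{Maximise}\quad \sum_{j=1}^n c_jx_j, \tag{1.1a}$$

$$\text{subject to}\quad \sum_{j=1}^n a_{ij}x_j\le 1,\quad i=1,\dots,m, \tag{1.1b}$$

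$$x_j\in\{0,1\},\quad j=1,\dots,n, \tag{1.1c}$$

with non-negative data and $n\ge2$. Scaling the rows brings any 0–1 packing program with positive capacities to this form. The number $m$ is *part of the input*, and all constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We charge one unit of time for an arithmetic operation, a comparison, or rounding down to an integer of $O(\log n)$ bits.

For $\phi\ge1$, call a random problem *$\phi$-smooth* if the $a_{ij}$ are independent, each has a density on $[0,\infty)$ bounded by $\phi$, and the profit vector is independent of the matrix $(a_{ij})$. An example is an arbitrary problem to whose weights we add independent noise, uniform on $[0,1/\phi]$. In the *uniform problem* all the $a_{ij}$ and $c_j$ are independent and uniform on $[0,1]$. This problem is 1-smooth.

Frieze and Clarke [11] gave an $\epsilon$-approximation scheme whose exponent grows like $m/\epsilon$. They also introduced the uniform problem, and asked how accurate the cheap versions of their scheme are on it. Behind this lies the question of what accuracy costs on typical problems, and how that cost grows with $m$. We do not analyse their scheme. We show instead that the exact optimum is cheap, and that $m$ disappears from the exponent.

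In Section 2 we prove that a classical dynamic programming algorithm solves every $\phi$-smooth problem in expected time

$$m\,n^{O(1)}\min\{(2\phi)^{O(m)},\ n^{O(\phi)}\}. \tag{1.2}$$

For bounded $\phi$, one polynomial therefore serves for all $m$. The case $m\ge\log_2n$ is easy, since feasible sets are then small. The difficulty lies below this. When $m=o(\log n)$, for instance, the uniform problem has superpolynomially many feasible solutions.

In Section 3 we solve the uniform problem exactly in expected time

$$O(mn)+n^{m/(m+1)}(\log n)^{O(m)}. \tag{1.3}$$

For every fixed $m$, and for slowly growing $m$, this is of the same order as the time needed to read the data.

### Previous work

In the worst case, Bringmann, Kulik and Węgrzycki [6] have recently reduced the time for an $\epsilon$-approximation to $n^{(m-1)/(2\epsilon)+O(m)}$. The asymptotic optimal value of the uniform problem, for fixed $m$, was found by Schilling [19].

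Random problems with capacities proportional to $n$ were studied by Lueker [14], Goldberg and Marchetti-Spaccamela [12], Dyer and Frieze [9], Dey, Dubey and Molinaro [8], and Borst, Dadush and Mikulincer [5]. The exact algorithms in this line have exponents that grow with $m$. Such capacities correspond to $\phi$ of order $n$, and we claim no improvement there. For $m=1$, Beier and Vöcking [3] obtained nearly linear expected time.

Closest to Section 2 is the analysis by Beier and Vöcking [2] of the algorithm of Nemhauser and Ullmann [17] for $m=1$. Röglin and Teng [18] extended their polynomial bound on the expected number of undominated solutions to every fixed $m$. For weights in $[-1,1]$, Moitra and O'Donnell [15] obtained the bound $2(4\phi m)^{m(m+1)/2}n^{2m}$. Brunsch and Röglin [7] obtained a bound of order $n^{2m}\phi^m$ for fixed $m$ and unimodal densities. These bounds cease to be polynomial as soon as $m\to\infty$, even when $\phi=1$.

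We borrow several ideas. Lowering the weights of a solution in order to separate it from its rivals is the device in Ta-Shma's proof [20] of the isolation lemma. The peeling in Lemma 2.1 is in the spirit of the sunflower lemma [10]. Restricting attention to a core of items goes back to Balas and Zemel [1]. Lemma 3.1 plays the role of the discrepancy lemmas in [5, 9, 14], and its passage from equal subset sums to a prescribed sum resembles a reduction of Impagliazzo and Naor [13].

## 2. A dynamic programming algorithm

Let $N=\{1,\dots,n\}$. For $S\subseteq N$ put $c(S)=\sum_{j\in S}c_j$ and $a(S)=\sum_{j\in S}a_j$, where $a_j$ is the $j$th column of weights. The coordinates of $a(S)$ are written $a_i(S)$. We use the same convention for other quantities attached to items. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector.

Write $T\succ S$ if $c(T)>c(S)$, or if $c(T)=c(S)$ and the largest element of $S\triangle T$ lies in $T$. This is a total order, and it is preserved when the same new item is added to both sets. Say that $T$ *dominates* $S$ if $T\succ S$ and $a(T)\le a(S)$. Algorithm $A_1$ is that of [17].

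**begin**
  $P_0:=\{\varnothing\}$;
  **for** $s=1,\dots,n$ **do**
    **begin**
    $Q_s:=P_{s-1}\cup\{S\cup\{s\}: S\in P_{s-1},\ S\cup\{s\}\text{ feasible}\}$;
    $P_s:=$ the members of $Q_s$ not dominated by another member
    **end**;
  output the $\succ$-greatest member of $P_n$
**end**

If $S$ is undominated among the subsets of $\{1,\dots,s\}$, then $S\setminus\{s\}$ is undominated among the subsets of $\{1,\dots,s-1\}$. Also, every dominated feasible set is dominated by an undominated feasible set. By induction, $P_s$ consists of the feasible undominated subsets of $\{1,\dots,s\}$, and so the output is optimal.

We store each set as its profit, its weight vector and a pointer to its predecessor. The lists are kept in the order $\succ$ by merging. The removal of dominated members is described below.

**Theorem 2.1.** *For all $m\ge1$, $n\ge2$ and $\phi\ge1$, the expected running time of $A_1$ on a $\phi$-smooth problem is bounded by (1.2).*

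### Counting undominated sets

We would like to identify an undominated set from the approximate value of its weight vector. A precision of $1/n$ in every row would cost $n^m$. The first lemma shows that it is enough for each item to need only a small *total* number of digits, summed over the rows, even though different items need their digits in different rows.

**Lemma 2.1.** *Let $q\ge2$ and $k\ge1$ be integers. Give each item $j$ a vector $\ell_j=(\ell_{1j},\dots,\ell_{mj})$ of non-negative integers with sum at most $2m$. Let $\mathcal F$ be a family of sets of at most $k$ items, and let $p:\mathcal F\to[0,1)^m$. Suppose that for any distinct $S,T\in\mathcal F$ there is a row $i$ with*

$$|p_i(S)-p_i(T)|\ge q^{-\ell_{ij}}\quad\text{for all } j\in S\triangle T. \tag{2.1}$$

*Then $|\mathcal F|\le(26k^3q^2)^m$.*

**Proof.** For a non-negative integer vector $\mu$, divide $[0,1)^m$ into half-open *$\mu$-cells* with sides $q^{-\mu_1},\dots,q^{-\mu_m}$. For every cell that meets $p(\mathcal F)$, fix a *representative* $T\in\mathcal F$ with $p(T)$ in the cell. If $p(S)$ lies in a $\mu$-cell with representative $T$, then for some $i$

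$$\{j\in S:\ell_{ij}\le\mu_i\}=\{j\in T:\ell_{ij}\le\mu_i\}. \tag{2.2}$$

This is trivial if $S=T$. Otherwise take $i$ from (2.1). Since $|p_i(S)-p_i(T)|<q^{-\mu_i}$, every $j\in S\triangle T$ has $\ell_{ij}>\mu_i$.

Fix a non-empty $S\in\mathcal F$ and put $S_1=S$. While $S_r\neq\varnothing$, let $\mu^r$ be the coordinatewise minimum of the vectors $\ell_j$, $j\in S_r$. Choose a row $i_r$ that satisfies (2.2) for $S$ and $\mu^r$. Let $B_r$ be the set in (2.2), and put $S_{r+1}=S_r\setminus B_r$.

Some item of $S_r$ attains the minimum in row $i_r$, so there are at most $k$ rounds. The union of the $B_r$ is $S$. The vectors $\mu^r$ are non-decreasing, and each has sum at most $2m$. If $r<r'$ and $i_r=i_{r'}$, then $B_r\subseteq B_{r'}$. We may therefore keep only the last round that uses each row. At most $t=\min(m,k)$ rounds remain, and by repeating the last one we may suppose that exactly $t$ remain.

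Record the $t$ pairs $(\mu^r,i_r)$, together with the cell of $p(S)$ for the last $\mu^r$. That cell determines the cells for the earlier $\mu^r$, and hence their representatives. By (2.2) the record determines the retained sets $B_r$, and so it determines $S$.

The vectors are specified by $mt$ non-negative increments with sum at most $2m$. Hence

$$|\mathcal F|\le1+m^t\binom{mt+2m}{2m}q^{2m}.$$

Finally, $m^t=t^t(m/t)^t\le(e^{1/e}t)^m$, and the binomial coefficient is at most $(3et/2)^{2m}$. Their product is at most $(25k^3)^m$. ∎

**Lemma 2.2.** *In a $\phi$-smooth problem with $n\ge1$ items, the expected number of feasible undominated sets with at most $k$ items, $k\ge1$, is at most $3n^4(6500k^4\phi)^m$.*

**Proof.** Condition on the profits, which fixes the order $\succ$. Write $a_{ij}=G_{ij}(U_{ij})$, where $G_{ij}$ is the quantile function of $a_{ij}$ and the $U_{ij}$ are independent and uniform on $(0,1)$. The density bound gives

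$$G_{ij}(u)-G_{ij}(u')\ge(u-u')/\phi\quad\text{for }u\ge u'. \tag{2.3}$$

Put $\sigma=1/(4k\phi)$, $w_{ij}=\sigma U_{ij}$ and $\tilde a_{ij}=a_{ij}+w_{ij}$. Call a set $S$ of at most $k$ items *robust* if $\tilde a(S)\le\mathbf 1$ and, for every $T\succ S$, there is a row $i$ with

$$\tilde a_i(T)-\tilde a_i(S)>w_i(S\triangle T). \tag{2.4}$$

We claim that, for each fixed $S$ with $|S|\le k$,

$$\Pr(S\text{ is feasible and undominated})\le2^m\Pr(S\text{ is robust}). \tag{2.5}$$

Suppose that $S$ is feasible and undominated for $U$. Multiply the columns of $U$ indexed by $S$ by $1-1/(2k)$, and mark the resulting quantities with primes. By (2.3), $a'_{ij}\le a_{ij}-2w'_{ij}$ for $j\in S$. The other columns are unchanged. Thus $\tilde a'(S)\le a(S)\le\mathbf 1$.

If $T\succ S$, then $a_i(T)>a_i(S)$ for some $i$, and therefore

$$a_i'(T)-a_i'(S)>2w_i'(S\setminus T).$$

Adding $w_i'(T)-w_i'(S)=w_i'(T\setminus S)-w_i'(S\setminus T)$ gives (2.4). So $S$ is robust for $U'$. The map $U\mapsto U'$ is injective and multiplies volume by $(1-1/(2k))^{m|S|}\ge2^{-m}$. This proves (2.5).

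It remains to count the robust sets for a given $U$. Let $X$ be the set of items with $\prod_iU_{ij}<4^{-m}n^{-2}$. Since $\mathrm E\prod_iU_{ij}^{-1/2}=2^m$, Markov's inequality gives $\Pr(j\in X)\le1/n$. By independence, $\mathrm E\,2^{|X|}\le e$.

Put $q=\lceil4n^{2/m}\rceil\le5n^{2/m}$ and $\ell_{ij}=\lceil\log_q(1/U_{ij})\rceil$. Then $w_{ij}\ge\sigma q^{-\ell_{ij}}$, and $\sum_i\ell_{ij}\le2m$ for $j\notin X$.

Cover $[0,1]^m$ by at most $(5k\phi)^m$ half-open cubes of side $\sigma$. Classify the robust sets $S$ by $S\cap X$ and by the cube containing $\tilde a(S)$. Within one class, rescale the cube to $[0,1)^m$. By (2.4), the sets $S\setminus X$ and the rescaled points $\tilde a(S)$ satisfy the hypothesis of Lemma 2.1. Using (2.5), the expectation we seek is at most

$$2^m\cdot e\cdot(5k\phi)^m\cdot(26k^3\cdot25n^{4/m})^m\le3n^4(6500k^4\phi)^m.\qquad∎$$

### Running time

Lemma 2.2 bounds only a first moment, so we cannot always afford to compare all pairs in $Q_s$. We use multidimensional divide-and-conquer [4, 16]. The proof is included because the dependence on $m$ matters.

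**Lemma 2.3.** *The dominated members of a list of $M$ sets, sorted by $\succ$, can be found in time $O\big(Mh\binom{h+m+1}{m+1}\big)$, where $h=\lceil\log_22M\rceil$.*

**Proof.** Represent the $r$th greatest set $S$ by a red point $(a(S),r)$ and a blue point $(a(S),r-\frac12)$. We must mark each blue point that is greater than or equal to some red point.

Consider this task for at most $2^h$ points with $d$ coordinates. It is immediate if $h=0$ or $d=0$. Otherwise sort by the last coordinate, with red first among ties, and cut the list into halves. Recurse on each half with $d$ coordinates. Then recurse on the lower red and upper blue points with $d-1$ coordinates.

The total size of all calls is at most $2^hf(h,d)$, where $f(0,d)=f(h,0)=1$ and $f(h,d)=1+f(h-1,d)+f(h,d-1)$. The solution is $f(h,d)=2\binom{h+d}{d}-1$. Sorting costs a further factor $O(h)$. ∎

Algorithm $A_1$ runs this method and pairwise comparison side by side, and stops when either finishes.

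**Proof of Theorem 2.1.** Let $\kappa$ be the largest size of a feasible set, and put $K=\lceil e\phi n^{4/m}\rceil\le4\phi n^{4/m}$. A given $k$-set is feasible with probability at most $(\phi^k/k!)^m\le(e\phi/k)^{km}$. Hence

$$\Pr(\kappa\ge k)\le n^{-3k}\quad\text{for }k\ge K. \tag{2.6}$$

Every list has at most $2n^\kappa$ members, so pairwise comparison bounds the total time by $O(mn^{2\kappa+1})$. By (2.6), the event $\kappa>K$ contributes $O(m)$ to the expected time.

Suppose now that $\kappa\le K$. In Lemma 2.3 we have $h\le K\log_2n+3$. The binomial theorem gives

$$\binom{h+m+1}{m+1}\le(1+1/K)^h(K+1)^{m+1}=O(n^2)\,(K+1)^{m+1}.$$

Since $|Q_s|\le2|P_{s-1}|$, we can apply Lemma 2.2 with $k=K$ to each initial segment of the items. The event $\kappa\le K$ then contributes at most

$$n^{O(1)}(2K\phi)^{O(m)}=n^{O(1)}(2\phi)^{O(m)}.$$

This is the first bound in (1.2). For $m<\log_2n$ it implies the second. For $m\ge\log_2n$ we have $K\le64\phi$, and the second follows from the bound $O(mn^{2K+1})$. ∎

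The term $n^{O(\phi)}$ reflects a real difficulty. Given a graph and an integer $k$, take an item of profit 1 for each vertex and a row for each edge. Give weight $3/5$ to the two ends of the edge and weight 0 to the other vertices. Then add noise uniform on $[0,2/(5k)]$ to every weight. Every feasible set is independent, and every independent $k$-set is feasible. Here $\phi=5k/2$. So an expected time of $f(\phi)(mn)^{o(\phi)}$ would give, in the same model of computation, a randomised algorithm that finds independent $k$-sets in time $f(5k/2)\,n^{o(k)}$.

## 3. Random problems

We now turn to the uniform problem. Linear programming will fix all but $(\log n)^{O(1)}$ of the variables, and $A_1$ will determine the rest. The linear program is shown only the leading digits of the weights. The remaining digits are still random, and this lets us apply Lemma 2.2.

### Notation

Put

$$\Lambda=\ln n,\qquad\rho=\big(n/(m+2)!\big)^{1/(m+1)},\qquad\gamma=\Lambda^{35}/\rho.$$

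Numerical constants such as these, which depend only on $m$ and $n$, are treated as given.

If $n$ is below a suitable absolute constant, or if $\rho<\Lambda^{40}$, we simply use $A_1$. In the first case it takes time $O(m)$. In the second case $n\le\Lambda^{O(m)}$, as one sees by considering $m\le\Lambda$ and $m>\Lambda$ separately. Theorem 2.1 then gives (1.3). From now on we assume that

$$n\text{ is large and }\rho\ge\Lambda^{40}. \tag{3.1}$$

Since $\rho^{m+1}\le n/6$, it follows that $m\le\Lambda/(40\ln\Lambda)$ and $\rho^2\le n/6$.

Let $B=[\rho e^{-1/(2m)},\rho e^{1/(2m)}]^m$, and let $\lambda^-$ be the lowest corner of $B$. For $\lambda\in B$,

$$\rho/2\le\lambda_i\le2\rho,\qquad\rho^m/2\le\prod_i\lambda_i\le2\rho^m. \tag{3.2}$$

Define

$$r_j(\lambda)=c_j-\lambda\cdot a_j,\qquad S(\lambda)=\{j:r_j(\lambda)>0\},\qquad L(\lambda)=\sum_i\lambda_i+\sum_j\max(r_j(\lambda),0).$$

For every $S\subseteq N$ we have the standard identity

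$$L(\lambda)-c(S)=\sum_{j\in S\triangle S(\lambda)}|r_j(\lambda)|+\lambda\cdot(\mathbf 1-a(S)). \tag{3.3}$$

Let $g=\lceil\rho^2\rceil$ and $\hat a_{ij}=\lfloor ga_{ij}\rfloor/g$. Define $\hat r_j$ and $\hat L$ with $\hat a$ in place of $a$. Throughout $B$,

$$0\le\hat r_j-r_j\le2m/\rho\le\Lambda/\rho. \tag{3.4}$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-\Omega(\Lambda^4))$. An intersection of $\exp(O(\Lambda^2))$ such events again holds w.o.p.

### The algorithm

Algorithm $A_2$ is as follows. To *fail* means to abandon the computation and run $A_1$ on the whole problem.

**begin**
  (1) $J:=\{j:\hat r_j(\lambda^-)\ge0\}$; **if** $|J|>10m\rho$ **then** fail;
  (2) find a point $\hat\lambda$ that minimises $\hat L$ on $B$;
  (3) $I:=\{j:\hat r_j(\hat\lambda)>2\gamma\}$; $C:=\{j:|\hat r_j(\hat\lambda)|\le2\gamma\}$; **if** $|C|>\Lambda^{38}$ **then** fail;
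  (4) **if** $I$ is infeasible **then** fail;
    run $A_1$ on $C$ with capacities $\mathbf 1-a(I)$, and add $I$ to its output to obtain $S$;
    **if** $L(\hat\lambda)-c(S)\le\gamma$ **then** output $S$ **else** fail
**end**

**Theorem 3.1.** *Algorithm $A_2$, replaced by $A_1$ when (3.1) does not hold, always finds an optimal solution. Its expected time on the uniform problem is bounded by (1.3). In particular, this time is $O(mn)$ for $m\le\alpha(\log n/\log\log n)^{1/2}$, where $\alpha>0$ is an absolute constant, and is $n^{1+o(1)}$ for $m=o(\log n/\log\log n)$.*

We must show that failure is very unlikely. The first step is to fill the constraints almost exactly, using only items for which $r_j$ is small.

**Lemma 3.1.** *Assume (3.1), and fix $\lambda\in B$. Put $v_j=(\lambda_1a_{1j},\dots,\lambda_ma_{mj})$, $\epsilon=1/\rho$ and $y_0=\Lambda^{16}/\rho$. W.o.p. the following holds. If*

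$$\|\lambda-v(S(\lambda))\|_\infty\le3\Lambda^4, \tag{3.5}$$

*then some set $S$, differing from $S(\lambda)$ only in items with $|r_j(\lambda)|\le y_0$, satisfies*

$$\epsilon\mathbf 1\le\lambda-v(S)\le4\epsilon\mathbf 1.$$

**Proof.** Let $\Delta=\{v\ge0:\|v\|_1\le1\}$ and $\Delta'=\{v\in\Delta:y_0\le\|v\|_1\le1-y_0\}$. The uniform distributions on these two sets are within total variation distance $(m+1)y_0\le\Lambda^{-23}$.

Call $j$ a *minus item* if $v_j\in\Delta'$ and $-y_0\le r_j<0$. Call it a *plus item* if $v_j\in\Delta'$ and $0<r_j\le y_0$. On these regions the pair $(v_j,r_j)$ has constant density $1/\prod_i\lambda_i$. By (3.2), the expected number of items of each kind is at least

$$(m+1)(m+2)\rho y_0/4\ge\tfrac32\Lambda^{16}.$$

So w.o.p. there are at least $\Lambda^{16}$ of each kind. Condition on which items are of which kind. Their vectors $v_j$ are then independent and uniform on $\Delta'$.

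*Fine adjustments.* An *exchange for $z\in\mathbb R^m$* is a pair of disjoint sets $P,Q$ of minus items with

$$\|v(P)-v(Q)-z\|_\infty\le\rho^{-2}.$$

Consider a batch of $\beta=\lceil\Lambda^2\rceil$ minus items. Its subset sums lie in $[0,\beta]^m$, which is covered by at most $(\beta\rho^2+1)^m\le n^3<2^\beta$ cubes of side $\rho^{-2}$. Two subset sums lie in the same cube, so the batch contains an exchange for 0 with $P\cup Q\ne\varnothing$. By symmetry, with probability at least $1/\beta$ there is one in which the first item belongs to $P$. Adding $z$ to the vector of that item turns it into an exchange for $z$.

Let $z$ be $\tau$ times a coordinate unit vector, where $0\le\tau\le\Lambda^{-4}$. Then $\Delta\cap(\Delta+z)$ occupies a fraction $(1-\tau)^m$ of $\Delta$. Adding $z$ to the first vector therefore changes the law of the batch by at most $m\tau+2\Lambda^{-23}\le1/(2\beta)$ in total variation. So the unaltered batch contains an exchange for $z$ with probability at least $1/(2\beta)$. Among $\lceil\Lambda^6\rceil$ disjoint batches, w.o.p. one contains such an exchange.

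Choose $p$ with $\Lambda^{-4}/2<2^p\epsilon\le\Lambda^{-4}$. For each coordinate, take the values $\tau=\epsilon,2\epsilon,\dots,2^{p-1}\epsilon$, together with $\lceil\Lambda^5\rceil$ copies of $2^p\epsilon$. Every multiple of $\epsilon$ in $[0,m]$ is a sum of some of these values. In all we have prescribed at most $\Lambda^6$ vectors $z$. Using fresh batches for each, w.o.p. we obtain disjoint exchanges for all of them from $O(\Lambda^{14})$ minus items. Let $Q^*$ be the union of their sets $Q$. Then $\|v(Q^*)\|_\infty\le2\Lambda^8$.

*Coarse adjustment.* Let $H=\lceil\Lambda^{15}\rceil$. Take a set $X$ of $H$ fresh minus items and a set $Y$ of $H$ plus items, and put $V=\sum_{j\in X}v_jv_j^{\mathsf T}$. By Hoeffding's inequality, w.o.p. every entry of $v(X)-v(Y)$ and of $V-\mathrm EV$ is at most $\Lambda^2\sqrt H$ in absolute value.

For $v$ uniform on $\Delta$, the matrix $\mathrm E\,vv^{\mathsf T}$ is the identity plus the all-ones matrix, divided by $(m+1)(m+2)$. The least eigenvalue of $V$ is therefore at least

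$$\frac H{(m+1)(m+2)}-m\big(\Lambda^2\sqrt H+H\Lambda^{-23}\big)\ge\Lambda^{13}.$$

Now suppose that (3.5) holds. Put $S_0=(S(\lambda)\setminus Y)\cup Q^*$, and consider the system

$$\sum_{j\in X\cup Y}\xi_jv_j=\lambda-v(S_0)-2\epsilon\mathbf 1,\qquad0\le\xi_j\le1. \tag{3.6}$$

Try $\xi_j=1/2$ on $Y$ and $\xi_j=(1+\theta\cdot v_j)/2$ on $X$. The equations become

$$V\theta=2\big(\lambda-v(S(\lambda))\big)-2v(Q^*)-4\epsilon\mathbf 1+v(Y)-v(X).$$

The right side has Euclidean norm at most $\Lambda^{11}$. Thus $\|\theta\|_2\le1$ and $|\theta\cdot v_j|\le1$, so (3.6) is solvable.

Take a basic solution of (3.6), which has at most $m$ fractional coordinates. Let $S_1$ consist of $S_0$ and the items with $\xi_j=1$. Then

$$\lambda-v(S_1)=2\epsilon\mathbf 1+d\quad\text{for some }d\in[0,m]^m.$$

Select exchanges whose prescribed vectors sum to $\epsilon\lfloor d_i/\epsilon\rfloor$ in each coordinate $i$. In $S_1$, replace $Q$ by $P$ for each selected exchange. The errors of the exchanges total at most $\Lambda^6\rho^{-2}\le\epsilon$ in each coordinate. The resulting set $S$ has the required properties. ∎

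**Lemma 3.2.** *Assume (3.1). W.o.p., steps (1) and (3) do not fail, and there is a set $S$ with*

$$a(S)\le(1-1/n)\mathbf 1,\qquad L(\hat\lambda)-c(S)\le\gamma/2. \tag{3.7}$$

**Proof.** Choose a net $\mathcal N\subset B$ that comes within $n^{-2}$ of every point of $B$ in each coordinate, with $|\mathcal N|\le n^{3m}\le\exp(3\Lambda^2)$. Moving to a nearest net point changes each $r_j$ by at most $m/n^2$. It changes $L$ and $\mathrm EL$ by at most $2m/n$. W.o.p. the conclusion of Lemma 3.1 holds at every point of $\mathcal N$.

*Sizes of $J$ and $C$.* For $\lambda\in B$,

$$n\Pr(r_j\ge0)=\frac n{(m+1)!\prod_i\lambda_i}\le6m\rho.$$

On $[-1/m,1/m]$ the density of $r_j$ is at most

$$\Pr(\lambda\cdot a_j\le1+1/m)\le\frac e{m!\prod_i\lambda_i}\le\frac{\Lambda^2\rho}{4n}.$$

By the Chernoff bound, w.o.p.

$$|\{j:|r_j(\lambda)|\le y\}|\le\Lambda^2\rho y\quad\text{for all }\lambda\in\mathcal N\text{ and }y\in\{\Lambda^2/\rho,\ y_0,\ 3\gamma\}. \tag{3.8}$$

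By (3.4) and the same estimates, $\mathrm E|J|\le7m\rho$, so w.o.p. $|J|\le10m\rho$. Applying (3.8) with $y=3\gamma$ at the net point nearest to $\hat\lambda$ gives $|C|\le3\Lambda^{37}$. Thus steps (1) and (3) do not fail.

*Position of $\hat\lambda$.* Write $\lambda_i=\rho e^{t_i}$. Direct integration gives $\mathrm E\max(r_j,0)=1/((m+2)!\prod_i\lambda_i)$. Hence

$$\mathrm EL(\lambda)=\rho\Big(\sum_ie^{t_i}+e^{-\sum_it_i}\Big)\ge(m+1)\rho+\rho\sum_i(e^{t_i}-1-t_i).$$

So $\mathrm EL$ equals $(m+1)\rho$ at $\rho\mathbf 1$, and is larger by at least $\rho/(12m^2)$ on the boundary of $B$.

The random part of $L(\lambda)$ is a sum of independent variables in $[0,1]$ with total mean at most $2\rho$. By Bernstein's inequality, w.o.p. $|L-\mathrm EL|\le\Lambda^2\sqrt\rho$ on $\mathcal N$. Items outside $J$ contribute to neither $L$ nor $\hat L$ on $B$, so (3.4) gives $|\hat L-L|\le10m\Lambda$. Consequently $|\hat L-\mathrm EL|\le2\Lambda^2\sqrt\rho$ throughout $B$. Since $4\Lambda^2\sqrt\rho<\rho/(12m^2)$, the point $\hat\lambda$ is interior to $B$.

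Zero is therefore a subgradient of $\hat L$ at $\hat\lambda$. That is, $\sum_j\xi_j\hat a_j=\mathbf 1$ for some $\xi_j\in[0,1]$, with $\xi_j=1$ when $\hat r_j(\hat\lambda)>0$ and $\xi_j=0$ when $\hat r_j(\hat\lambda)<0$.

*Construction of $S$.* Let $\lambda$ be the net point nearest to $\hat\lambda$. By (3.4), $\xi$ agrees with the indicator of $S(\lambda)$ except on items with $|r_j(\lambda)|\le\Lambda^2/\rho$. By (3.8) there are at most $\Lambda^4$ such items, and each has $\lambda\cdot a_j\le2$. As $\xi$ vanishes outside $J$,

$$\lambda_i\,|1-a_i(S(\lambda))|\le2\Lambda^4+\lambda_i|J|/g\le2\Lambda^4+20m.$$

Thus (3.5) holds. Let $S$ be the set given by Lemma 3.1. Its slack in row $i$ is at least $\epsilon/\lambda_i\ge1/(2\rho^2)\ge1/n$. By (3.3) and (3.8),

$$L(\hat\lambda)-c(S)\le2m/n+\Lambda^2\rho y_0^2+4m/\rho\le\gamma/2.\qquad∎$$

**Proof of Theorem 3.1.** Suppose that some feasible set $S$ has $L(\hat\lambda)-c(S)\le\gamma$. The same then holds for every optimal set $S^*$. By (3.3), $S^*$ differs from $S(\hat\lambda)$ only in items with $|r_j(\hat\lambda)|\le\gamma$. By (3.4), $I\subseteq S^*\subseteq I\cup C$. This has two consequences: any output of step (4) is optimal, and step (4) cannot fail when such an $S$ exists.

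*Time without failure.* Steps (1) and (3), and the tests in step (4), take time $O(mn)$.

In step (2), the minimum is attained at a point where $m$ independent hyperplanes meet. These are chosen from the hyperplanes $\hat r_j=0$, $j\in J$, and the $2m$ facets of $B$. We try all choices in a fixed order, evaluating $\hat L$ from the items of $J$ alone. This takes time

$$O\Big(\frac{(11m\rho)^m}{m!}\,m^3\rho\Big)=O\Big(n\,\frac{m^3(11e)^m}{(m+2)!}\Big)=O(n).$$

For step (4), condition on the profits and on all the $\hat a_{ij}$. These determine $C$, and the weights are now independent and uniform on intervals of length $1/g$. Put $k=\lceil\Lambda^{38}\rceil\ge|C|$. Each $j\in C$ has $\hat\lambda\cdot\hat a_j\le2$, so $a_{ij}\le5/\rho$.

Multiply the weights of $C$ by $\rho/(5k)$. This does not affect domination. It produces a $10k\rho$-smooth problem in which every set is feasible. The lists in step (4) consist of undominated sets for initial segments of this problem, whatever the value of $a(I)$. By Lemma 2.2 their expected lengths are at most $\rho^m\Lambda^{O(m)}$. Lemma 2.3 applies with $h\le k+1$. The expected time of step (4) is therefore at most

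$$\rho^m\Lambda^{O(m)}\le n^{m/(m+1)}\Lambda^{O(m)}.$$

*Time after failure.* Condition on the profits and on the weights rounded down to multiples of $1/(gn^3)$. Call the resulting set of instances a *cell*. Steps (1)–(3) behave identically on all instances in a cell.

Suppose that one instance in a cell satisfies the conclusion of Lemma 3.2. Across the cell, $a_i(S)$ varies by less than $1/n$, and $L(\hat\lambda)$ varies by less than $\gamma/2$. So the set $S$ of (3.7) is feasible, with $L(\hat\lambda)-c(S)\le\gamma$, for every instance in the cell. No instance in that cell causes failure.

The remaining cells have total probability $\exp(-\Omega(\Lambda^4))$. Conditional on any cell, the problem is $n^4$-smooth. By Theorem 2.1, $A_1$ then takes expected time $n^{O(m)}\le\exp(O(\Lambda^2))$. Failure therefore contributes $O(1)$ to the expected time, and (1.3) follows.

The second term of (1.3) equals $n\exp\big(O(m\ln\Lambda)-\Lambda/(m+1)\big)$, which gives the last two assertions. ∎

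Two questions remain open.

(i) Can the uniform problem be solved, with probability tending to 1, in time $(mn)^{1+o(1)}$ for every $m$? From $m$ of order $\log n/\log\log n$ onwards we have proved only a polynomial bound.

(ii) If its capacities are raised from 1 to $b$, the uniform problem becomes $b$-smooth after scaling, and Theorem 2.1 gives expected time $m\,n^{O(b)}$. Must the exponent grow with $b$ for these identically distributed weights?
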